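# Which Diffusions Admit a Lean Adjoint?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint matching learns an optimal control by regressing on a *lean* adjoint, the solution of a linear ODE along the trajectory that involves neither Brownian increments nor derivatives of the control. The usual lean adjoint is biased when the noise depends on the state. We ask for which diffusions some other ODE of this kind is exact, allowing any finite number of auxiliary variables. Among ODEs driven by the running cost and its first derivatives, an exact one exists if and only if the conformal Killing fields of the diffusion metric span every tangent space, uniformly so on $\mathbb R^d$. The construction adds one scalar energy adjoint and remains valid when the noise level is controlled. For isotropic noise it replaces the first- and second-order adjoint SDEs by an ODE in $d+1$ variables that uses only the gradient of the reward. Finally, a generic diffusion in dimension at least three has no exact lean adjoint, even if derivatives of the costs of any finite order are allowed.

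## 1 Introduction

Fine-tuning a diffusion model towards a reward and training a diffusion sampler are both stochastic optimal control (SOC) problems. Adjoint matching (Domingo-Enrich et al., 2025) solves them by regression on a target that is inexpensive to compute: one stores a trajectory and integrates a linear ODE backward along it.

Domingo-Enrich and Han (2026) justify this *lean* adjoint for general drifts and costs when the diffusion coefficient depends only on time. For other diffusions they introduce a general basic adjoint matching (BAM) loss. Its adjoint is an SDE that involves the Jacobian of the control, and a second, matrix-valued SDE is needed when the noise is controlled. Their experiments on geometric Brownian motion show the lean adjoint failing under state-dependent noise.

Their appendix also notes that the Brownian term of the full adjoint $a_t$ cancels in the variable $X_t\odot a_t$. Thus the diffusion on which the lean adjoint fails has another adjoint that is free of noise. There the explanation is a logarithmic change of coordinates. But an adjoint could also use a moving frame, extra variables, or coefficients unrelated to the linearized dynamics. **For which diffusions does any exact lean adjoint exist?**

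Our main contributions are as follows.

- **A lean adjoint from conformal symmetry (Theorem 1).** If the conformal Killing fields of the diffusion metric span the tangent spaces, an explicit ODE gives a loss whose critical points are exactly the controls satisfying the Hamilton–Jacobi–Bellman (HJB) stationarity condition. The noise level may depend on state, time and control.

- **A first-derivative form for isotropic noise (Theorem 2).** When $\sigma\sigma^\top$ is a scalar function times the identity, $d+1$ variables suffice and no second derivative is evaluated.

- **A complete classification at first order (Theorem 3).** The conformal condition is necessary, whatever the number of auxiliary variables.

- **A generic obstruction at every order (Theorem 4).** An exact lean adjoint of any order produces a conformal Killing tensor. Generic metrics in dimension $d\ge3$ have none.

**Roadmap.** Section 2 fixes the setting. Section 3 gives the constructions and Section 4 the converse results. Section 5 works out examples, and Section 6 discusses earlier work. The proofs of the theorems are in the appendices.

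## 2 Background

### 2.1 Stochastic Optimal Control Formulation

The state space $M$ is $\mathbb R^d$ or a closed connected $d$-manifold. It carries a metric $\gamma$, with gradient $\nabla$ and Laplacian $\Delta$. A Markov control $u:M\times[0,T]\to\mathbb R^k$ determines a diffusion $X^u$ with generator and cost-to-go
$$
L^u=\alpha(x,u,t)\Delta+b(x,u,t),\qquad
J^u(x,t)=\mathbb E\Big[\int_t^T f(X_s,u_s,s)\,ds+g(X_T)\,\Big|\,X_t=x\Big].
$$
Here $u_s=u(X_s,s)$, and the vector field $b$ acts as a first-order operator. In coordinates, $\sigma\sigma^\top=2\alpha\gamma^{-1}$. This includes every uniformly elliptic $\sigma(x)$, multiplied by a scalar noise level that may depend on $(x,u,t)$.

With the Hamiltonian
$$
H(x,t;u,p,m)=f(x,u,t)+\langle b(x,u,t),p\rangle+\alpha(x,u,t)\,m,
$$
the cost-to-go solves $\partial_tJ^u+H(x,t;u,dJ^u,\Delta J^u)=0$. The HJB stationarity condition is
$$
\nabla_uH\big(x,t;u(x,t),dJ^u,\Delta J^u\big)=0. \tag{1}
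$$

**Assumptions and scope.** *Smooth* means bounded together with all derivatives on $M\times[0,T]$, uniformly when any other arguments range over bounded sets. The data and controls are smooth, and $\alpha$ and $\gamma$ are uniformly positive in the same sense.

We use the following standard facts about uniformly parabolic systems (Friedman, 1964). For smooth $C,F,w_T$, the system
$$
(\partial_t+L^u+C)w+F=0,\qquad w(\cdot,T)=w_T, \tag{2}
$$
has a unique smooth solution, which depends smoothly on parameters. Its fundamental solution is $C^\infty$ at distinct times, and $X^u$ has positive transition densities. By Itô's formula, $w(x,t)=\mathbb E[r_t\mid X_t=x]$, where $-\dot r=Cr+F$ along the trajectory and $r_T=w_T(X_T)$.

### 2.2 The Original Lean Adjoint

In the *quadratic problem*, $\alpha$ does not depend on the control, the drift is $b_0(x,t)+\sigma(x,t)u$, and the running cost is $\frac12|u|^2+f(x,t)$. Put $P=\partial_t+\alpha\Delta+b_0$. The value function and optimal control satisfy
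$$
PV-\alpha|\nabla V|^2+f=0,\qquad V(\cdot,T)=g,\qquad u^\star=-\sigma^\top dV. \tag{3}
$$
The function $V$ is smooth because $e^{-V}$ solves a linear equation.

For $\sigma=\sigma(t)$ on Euclidean space, the lean adjoint solves $-\dot{\tilde a}=\nabla b_0^\top\tilde a+\nabla f$ with $\tilde a_T=\nabla g(X_T)$. The loss is
$$
\int_0^T\tfrac12\big|u(X^{\bar u}_t,t)+\sigma^\top\tilde a_t\big|^2dt,\qquad \bar u=\operatorname{stopgrad}(u). \tag{4}
$$
A control is a *critical point* if the first variation of the expected loss vanishes with the trajectory and the adjoint held fixed.

### 2.3 Conformal Symmetries

A vector field $K$ is *conformal Killing* if its flow preserves $\gamma$ up to a scalar factor. Equivalently,
$$
[\Delta,K]=\varphi\Delta+Z \tag{5}
$$
for a function $\varphi$ and a vector field $Z$. These are $\varphi=\frac2d\operatorname{div}K$ and $Z=(1-\frac d2)\nabla\varphi$. The field is *Killing* if $\varphi=0$.

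A *conformal frame* consists of finitely many smooth conformal Killing fields $K_1,\dots,K_n$ and smooth one-forms $\theta^1,\dots,\theta^n$ such that
$$
v=\sum_j\theta^j(v)K_j
$$
for every tangent vector $v$. We allow $n>d$. On a closed manifold, a conformal frame exists exactly when the conformal Killing fields span every tangent space. The notion is the same for $\gamma$ and for the diffusion metric $(\sigma\sigma^\top)^{-1}$.

Write $\Gamma(x,\xi)=|\xi|_\gamma^2$ and $\{\Gamma,q\}=\partial_\xi\Gamma\cdot\partial_xq-\partial_x\Gamma\cdot\partial_\xi q$. A *conformal Killing tensor* of rank $\nu\ge1$ is a function $q(x,\xi)$, polynomial and homogeneous of degree $\nu$ in $\xi$, such that $\Gamma$ divides $\{\Gamma,q\}$. It is *nontrivial* if $\Gamma$ does not divide $q$.

## 3 The Conformal Adjoint Matching Loss Functions

Differentiating the equation for $J^u$ along a vector field produces a term containing the Hessian of $J^u$. The full adjoint accounts for this term through its Brownian increments. Along a conformal Killing field, the term is a multiple of $\Delta J^u$, and the equation itself expresses $\Delta J^u$ through $\partial_tJ^u$ and $dJ^u$. One additional adjoint, estimating $\partial_tJ^u$, therefore closes the system. Table 1 compares the resulting equations.

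*Table 1: Adjoint equations. Entries in parentheses apply when the noise is controlled.*

| Adjoint | Diffusion | Type | Unknowns | Derivatives of $u$ | Derivatives of $g$ |
|---|---|---|---|---|---|
| Original lean | $\sigma(t)$ | ODE | $d$ | none | first |
| BAM | general | SDE | $d$ ($d+d^2$) | first (second) | first (second) |
| Theorem 1 | conformal frame | ODE | $n+1$ | none | first and $\Delta g$ |
| Theorem 2 | isotropic | ODE | $d+1$ | none | first |

Fix a conformal frame, with $\varphi_j,Z_j$ as in (5). Set $K_0=\partial_t$, $\varphi_0=0$ and $Z_0=0$. Given $r=(r_0,\dots,r_n)$, define
$$
e=r_0,\qquad p=\sum_{j=1}^nr_j\theta^j,\qquad m=-\frac{e+f+\langle b,p\rangle}{\alpha}. \tag{6}
$$
The *conformal lean adjoint* solves, for $j=0,\dots,n$,
$$
-\dot r_j=K_jf+\big\langle[K_j,b]-\alpha Z_j,\,p\big\rangle+(K_j\alpha-\alpha\varphi_j)\,m. \tag{7}
$$
The terminal values are $r_j(T)=K_jg(X_T)$ for $j\ge1$ and $r_0(T)=-(f+L^ug)(X_T,T)$. All derivatives in (7) are taken with the control argument frozen and are then evaluated at $(X_t,u_t,t)$.

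**Theorem 1 (Conformal lean adjoint matching).** *Suppose $\gamma$ has a conformal frame. Compute $(p_t,m_t)$ from (6)–(7) under $\bar u=\operatorname{stopgrad}(u)$, and let*
$$
\mathcal L(u;X^{\bar u})=\int_0^TH\big(X_t^{\bar u},t;u(X^{\bar u}_t,t),p_t,m_t\big)\,dt. \tag{8}
$$
*A control $u$ is a critical point of $\mathbb E\mathcal L$ if and only if it satisfies (1). In that case,*
$$
\mathbb E[p_t\mid X_t=x]=dJ^u(x,t),\qquad \mathbb E[m_t\mid X_t=x]=\Delta J^u(x,t).
$$
*If in addition $H(x,t;\cdot,dJ^u,\Delta J^u)$ is convex for every $(x,t)$, then $u$ is optimal.*

The proof is in Appendix A. For the quadratic problem, (8) equals (4) with $\tilde a=p$, up to terms that have no first variation.

For the Euclidean metric and $K_j=\partial_j$, the system takes the form of Hamilton's equations:
$$
-\dot p=\nabla_xH,\qquad -\dot e=\partial_tH,\qquad e+H=0.
$$
The last identity determines $m$. The terminal value of $e$ still contains $\Delta g$, which is costly for a neural reward. To remove it, we replace $\partial_t$ by the parabolic dilation $x\cdot\nabla-2(T-t)\partial_t$, which is tangent to the terminal time slice.

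**Theorem 2 (First-derivative adjoint for isotropic noise).** *Let $M=\mathbb R^d$, let $\gamma$ be Euclidean, and let $\sigma\sigma^\top=2\alpha(x,u,t)I$. Consider*
$$
\begin{aligned}
-\dot p&=\nabla_xH, & p_T&=\nabla g(X_T),\\
-\dot\zeta&=X_t\cdot\nabla_xH-2(T-t)\,\partial_tH+b\cdot p+2f, & \zeta_T&=X_T\cdot\nabla g(X_T),
\end{aligned} \tag{9}
$$
*where $m$ is given by (6) with*
$$
e_t=\frac{X_t\cdot p_t-\zeta_t}{2(T-t)}.
$$
*Almost surely, (9) has exactly one absolutely continuous solution with $e\in L^1(0,T)$. For every $1\le a<\infty$,*
$$
\|p_t\|_{L^a(\Omega)}\le c_a,\qquad \|m_t\|_{L^a(\Omega)}\le c_a(T-t)^{-1/2}.
$$
*All conclusions of Theorem 1 hold for this pair $(p_t,m_t)$, $t<T$.*

The proof is in Appendix B. The singularity is integrable in time, so the sampled first variation of (8) has finite moments of every order.

## 4 Connecting Lean Adjoints to Conformal Symmetry

We now show that the symmetry assumption cannot be avoided. It suffices to consider the quadratic problem. Fix $\gamma,\alpha,b_0,\sigma$, and let the costs $f(x,t)$ and $g(x)$ vary.

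A *lean rule of order $\ell$* is an equation in $\mathbb R^N$, for any finite $N$, together with a linear readout:
$$
-\dot r_t=C(X_t,u_t,t)\,r_t+F\big(X_t,u_t,t,j^\ell f(X_t,t)\big),\qquad
\tilde a_t=R(X_t,t)\,r_t. \tag{10}
$$
Here $j^\ell f$ lists the space-time derivatives of $f$ up to order $\ell$. The functions $C,F,R$ are smooth and otherwise arbitrary, and may be tailored to the base dynamics. The terminal value is $r_T=w_T(X_T)$. The smooth function $w_T$ may depend in any way on $g$ and on the germs of $f$ and $u$ along $M\times\{T\}$.

The rule is *exact* if, for all smooth $f$ and $g$, the optimal control is a critical point of (4). We do not require uniqueness of the critical point, or unbiasedness at any other control.

**Theorem 3 (Classification of first-order lean adjoints).** *An exact lean rule of order one exists if and only if $\gamma$ has a conformal frame.*

*If there is such a rule in which $F$ does not involve $\partial_tf$, then for each $t\in(0,T)$ the Killing fields of $(\sigma\sigma^\top)^{-1}(\cdot,t)$ span every tangent space.*

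The difficulty is that the auxiliary variables need not estimate derivatives of the value function. Their conditional means may depend nonlocally on the costs. Appendix C perturbs the running cost at two separate times and shows that the part of the response that reaches the readout is local.

**Theorem 4 (Generic nonexistence at every order).** *Let $d\ge3$. If an exact lean rule of some finite order exists, then every nonempty open set contains a ball carrying a nontrivial conformal Killing tensor.*

*There is a residual, hence dense, set of smooth metrics $\gamma$ for which no exact lean rule exists, for any choice of $\alpha,b_0,\sigma,N$ and $\ell$.*

The topology is that of uniform convergence of each derivative. The proof is in Appendix D.

**Remark 5 (The original lean adjoint).** Take $M=\mathbb R^d$, $R=I$ and $F=\nabla f$. The Killing fields produced in Appendix C are then the constant fields. Exactness therefore forces $\sigma\sigma^\top$ to be independent of $x$, however $C$ is chosen.

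**Remark 6 (Scope of the converse).** Derivatives of the control must be excluded. At the optimum they reveal the Hessian of $V$, which could then be inserted into $F$. Theorems 3 and 4 also use the linear structure of (10), in which the running cost enters as a source. They do not classify nonlinear adjoint equations, or rules that are required to work only for $f=0$.

## 5 Examples

### 5.1 Diffusions with a lean adjoint

**Dimensions one and two.** In dimension one, every vector field is conformal Killing. On $\mathbb R^2$, every metric that is Euclidean outside a compact set has global isothermal coordinates of the form $z+O(1/z)$ at infinity (Ahlfors, 2006). Their coordinate fields form a conformal frame. Thus arbitrary anisotropy in a bounded planar region is allowed, even when curvature rules out a change of variables to additive noise. By uniformization, a closed orientable surface has a conformal frame exactly when its genus is zero or one.

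**Homogeneous spaces.** Theorem 1 applies to every compact homogeneous Riemannian manifold, with any noise level $\alpha(x,u,t)$. On $S^d\subset\mathbb R^{d+1}$ one may take
$$
K_j=\nabla x_j,\qquad \theta^j=dx_j,\qquad \varphi_j=-2x_j,\qquad Z_j=(d-2)K_j.
$$
Wright–Fisher noise on the simplex is spherical in square-root coordinates, so the same differential identities hold in the interior. Drifts that are singular at the boundary lie outside our assumptions.

### 5.2 Diffusions without a first-order lean adjoint

Let $d\ge3$. The fields of a conformal frame are complete, and their flows act transitively on $M$. They preserve the zero set of the Cotton tensor if $d=3$, and of the Weyl tensor if $d\ge4$. By Theorem 3, no exact first-order rule exists if this tensor vanishes somewhere but not everywhere.

For example, take zero Itô base drift on $\mathbb R^3$ and
$$
\sigma=\operatorname{diag}\big(1,1,\sqrt{\lambda(x_1)}\big),
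$$
where $\lambda>0$ and $\lambda-1$ is nonzero and compactly supported. The metric is the product of a line and a surface of nonconstant curvature. It is flat for large $|x_1|$ and is not conformally flat, so it has no exact first-order rule.

It does have a second-order rule. Differentiating (3) shows that $(V_1,V_2,V_3,V_{33}-V_3^2)$ solves the system (2) associated, under $u^\star$, with
$$
-\dot r_1=f_1+\tfrac12\lambda' r_4,\qquad -\dot r_2=f_2,\qquad -\dot r_3=f_3,\qquad
-\dot r_4=f_{33}+2\lambda^{-1/2}u_3f_3 .
$$
Subscripts on $V$ and $f$ denote partial derivatives, and the terminal values are obtained by replacing $V$ with $g$. Higher orders therefore enlarge the class of admissible diffusions, and Theorem 4 does not follow from Theorem 3.

## 6 Related work

**Adjoint matching beyond additive noise.** Theorem 1 extends the lean theorem of Domingo-Enrich and Han (2026). Its final comparison argument follows theirs and that of Domingo-Enrich et al. (2025). The closest later result is due to Wang, Liu and Chen (2026), who obtain an exact lean adjoint on $\mathbb R^n\times SO(3)^m$ from the commutation of left and right translations. Their equation is the case of (7) with Killing fields and $\alpha=\alpha(t)$, in which the energy adjoint decouples. They remark that other manifolds would need corresponding transport identities, and Theorem 3 determines when identities of the form (10) exist at first order. Mosso, Choi and Yang (2026) treat general compact manifolds by damped stochastic parallel transport, which their algorithms approximate. For controlled noise, Ji and Liu (2026) learn both adjoint backward SDEs with neural networks.

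**Time changes and symmetries.** Treating time as a state with an energy adjoint is classical (Pontryagin et al., 1962). Krylov's quasiderivatives use time changes and rotations of the noise to modify the derivative flow (Krylov, 2004). Symmetries of a control problem yield Noether martingales (Thieullen and Zambrini, 1997; De Vecchi et al., 2021), and symmetries of an SDE yield integration by parts formulas (De Vecchi, Morando and Ugolini, 2023). Our constructions draw on these ideas, and require symmetry only of the conformal class of the noise.

**Geometric side.** The fact that symmetries of the Laplacian have conformal Killing tensors as symbols is standard; see Eastwood (2005). Our task is to obtain a comparable operator identity from exactness. The use of two interacting perturbations resembles higher-order linearization in inverse problems (Kurylev, Lassas and Uhlmann, 2018). Generic metrics are known to have no local conformal Killing fields when $d\ge3$ (Beig, Chruściel and Schoen, 2005; Liimatainen and Salo, 2012), and no nontrivial Killing tensors (Kruglikov and Matveev, 2016). We need the conformal statement in every rank and prove it as Lemma 8.

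## 7 Conclusion

Conformal symmetry of the noise decides whether a first-order lean adjoint exists. When it is present, one energy adjoint removes the Brownian increments, the derivatives of the control and the matrix adjoint. When it is absent, no finite number of auxiliary variables repairs the linear ODE, and generically higher derivatives of the costs do not repair it either. These results concern exact critical points in function space. Convergence of training and the empirical variance of (9) remain to be studied.

## A Proof of Theorem 1: Conformal Lean Adjoint Matching

Fix $u$ and write $J=J^u$. Let $G_j(r)$ be the right-hand side of (7), and put
$$
S(r)=\nabla_uH\big(x,t;u(x,t),p(r),m(r)\big).
$$
Both are affine in $r$, with smooth coefficients.

**Step 1: two linear systems.** By (2), the conditional mean $w(x,t)=\mathbb E[r_t\mid X_t=x]$ solves
$$
(\partial_t+L^u)w_j+G_j(w)=0. \tag{11}
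$$
Set $y_j=K_jJ$. Then $p(y)=dJ$ by the frame identity, and $m(y)=\Delta J$ by the equation for $J$. Apply $K_j$ to that equation, using
$$
K_j\Delta=\Delta K_j-\varphi_j\Delta-Z_j.
$$
The terms in which $K_j$ falls on the control add up to $S(y)\cdot K_ju$. Hence
$$
(\partial_t+L^u)y_j+G_j(y)+S(y)\cdot K_ju=0. \tag{12}
$$
The terminal values of $w$ and $y$ agree.

**Step 2: comparison.** By the tower property, the first variation of the loss in a direction $v$ is $\mathbb E\int_0^T(v\cdot S(w))(X_t,t)\,dt$. Since $X_t$ has a positive density, $u$ is critical exactly when $S(w)=0$. Condition (1) says that $S(y)=0$.

If $S(w)=0$, then $w$ solves (12). If $S(y)=0$, then $y$ solves (11). Both systems have the form (2), so uniqueness gives $w=y$ in either case. This proves the equivalence and the two conditional means.

**Step 3: verification.** Under the convexity assumption, $u(x,t)$ minimizes $H(x,t;\cdot,dJ,\Delta J)$. For any other control $u'$, Itô's formula gives
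$$
J^{u'}-J=\mathbb E\int_t^T\big[H(u',dJ,\Delta J)-H(u,dJ,\Delta J)\big](X_s^{u'},s)\,ds\ge0.\qquad\square
$$

## B Proof of Theorem 2: Isotropic Noise

Write $s=T-t$, $G^p=\nabla_xH$ and $G^e=\partial_tH$. After substituting (6), both $G^p$ and $G^e$ are affine in $(p,e)$ with bounded coefficients.

**Step 1: pathwise solution.** Eliminating $\zeta$ shows that (9) is equivalent to
$$
\begin{aligned}
p_t&=\nabla g(X_T)+\int_t^TG^p\,d\tau,\\
2s\,e_t&=(X_t-X_T)\cdot\nabla g(X_T)
+\int_t^T\big[(X_t-X_\tau)\cdot G^p+2(T-\tau)G^e-b\cdot p-2f\big]d\tau .
\end{aligned} \tag{13}
$$
This is a linear Volterra equation for $(p,e)$. Its source and kernel are bounded by
$$
k_t=c\,(1+\omega_t/s),\qquad \omega_t=\sup_{\tau\in[t,T]}|X_\tau-X_t|.
$$
If $\Lambda$ is the $\frac13$-Hölder seminorm of $X$ on $[t,T]$, then $\int_t^Tk_\tau\, d\tau\le c(1+\Lambda)$. Picard iteration therefore converges in $L^1$, and Grönwall's inequality gives uniqueness and
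$$
|p_t|\le c\exp\big(c(1+\Lambda)\big),\qquad |e_t|\le k_t\exp\big(c(1+\Lambda)\big).
$$
The coefficients of $X$ are bounded. Thus $\Lambda$ has Gaussian tails and $\|\omega_t\|_{L^a}\le c_a\sqrt s$, uniformly given $X_t=x$. Hölder's inequality gives the stated moment bounds.

**Step 2: the averaged equations.** The pair $(p_\tau,e_\tau)$ depends only on the path after time $\tau$. By the Markov property, $w(x,t)=\mathbb E[(p_t,e_t)\mid X_t=x]$ solves the *averaged form* of (13). In this form, $w(X_\tau,\tau)$ replaces $(p_\tau,e_\tau)$, and the right-hand sides are conditioned on $X_t=x$.

Let $y=(\nabla J,\partial_tJ)$. In accordance with (12), put
$$
\widehat G^p=G^p+(\nabla_xu)^\top S,\qquad \widehat G^e=G^e+\partial_tu\cdot S.
$$
For fixed $x$, define $Q(x',\tau)=(x'-x)\cdot\nabla J-2(T-\tau)\partial_\tau J$. Equation (12) and the equation for $J$ give
$$
(\partial_\tau+L^u)Q=(x-x')\cdot\widehat G^p(y)+2(T-\tau)\widehat G^e(y)-b\cdot\nabla J-2f.
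$$
Apply Itô's formula to $\nabla J$ and $Q$. It follows that $y$ solves the averaged form of (13) with $\widehat G$ in place of $G$.

**Step 3: uniqueness and comparison.** Each averaged system has at most one solution bounded by a multiple of $s^{-1/2}$. Indeed, suppose the difference of two solutions is bounded by $As^{j/2-1}$ for some $j\ge1$. Since $\mathbb E|X_\tau-x|\le c\sqrt s$, substitution improves the bound to $(2c/j)As^{(j+1)/2-1}$, with $c$ independent of $j$. Iteration makes it zero.

If $S(w)=0$ almost everywhere, then $w$ solves both averaged systems, because the transition laws have densities. If $S(y)=0$, then $y$ solves both. In either case $w=y$, and we conclude as in Appendix A. $\square$

## C Proof of Theorem 3: Classification at First Order

Sufficiency follows from Theorem 1, since (7) is a lean rule of order one for the quadratic problem. For necessity, fix an exact rule. Steps 1–3 hold for every order $\ell$. A differential operator is called *spatial* if it contains no $\partial_t$; its coefficients may depend on time.

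**Step 1: prescribing the value function.** For $V\in C_c^\infty(M\times(0,T))$, set
$$
g=0,\qquad f_V=-PV+\alpha|\nabla V|^2,\qquad u_V=-\sigma^\top dV.
$$
By (3), $V$ is the value function of this problem and $u_V$ is optimal. Define
$$
\mathcal P_V=P+\sigma u_V+C(\cdot,u_V,\cdot),\qquad \mathcal P_0=P+C_0,
$$
where $C_0=C(\cdot,0,\cdot)$. The conditional mean $w^V$ of $r$ solves
$$
\mathcal P_Vw^V+F(\cdot,u_V,\cdot,j^\ell f_V)=0,
$$
with a terminal value independent of $V$. Since $\sigma^\top$ is injective, exactness gives $Rw^V=dV$.

Let $W\in C_c^\infty(M\times(0,T))$ be supported at times later than the support of $V$. If $V=0$, any $W$ is allowed. Let $w'$ be the derivative of $w^{V+\varepsilon W}$ at $\varepsilon=0$. On the support of $W$ we have $u_V=0$, $f_V=0$ and $w^V=w^0$. Hence
$$
\mathcal P_Vw'=(\mathcal KP+B)W,\qquad w'(\cdot,T)=0,\qquad Rw'=dW. \tag{14}
$$
Here $\mathcal K$ is the linearization of $F$ in $f$ at $(u,f)=(0,0)$, a column of operators of order at most $\ell$. The column $B$ consists of spatial vector fields and collects the terms linear in $\sigma^\top dW$. Neither depends on $V$ or $W$.

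**Step 2: separating the local response.** Since $\mathcal P_0$ is $\partial_t$ plus a spatial operator, division on the left gives
$$
\mathcal KP+B=\mathcal P_0\mathcal D+\mathcal S, \tag{15}
$$
where $\mathcal D$ is a column of differential operators and $\mathcal S$ is spatial. By (14), $\mathcal P_V(w'-\mathcal DW)=\mathcal SW$.

Fix $(x,t)$ with $0<t<T$, and $v\in T_xM$. Let $c$ be the row vector $\langle v,R(x,t)\,\cdot\,\rangle$. Start $X$ from $(x,t)$ under $u_V$, and solve $\dot\Phi_s=\Phi_sC(X_s,u_V,s)$ with $\Phi_t=I$. For $s>t$, define a row-valued density $\mu_s$ by
$$
\mu_s[z]=\int\mu_s(y)z(y)\,dy=\mathbb E\big[c\,\Phi_sz(X_s)\big].
$$
This density is $C^\infty$, and Itô's formula gives
$$
\frac d{ds}\mu_s[z(\cdot,s)]=\mu_s[\mathcal P_Vz]. \tag{16}
$$
Taking $z=w'-\mathcal DW$, we obtain
$$
\langle v,dW(x,t)\rangle-c\,\mathcal DW(x,t)=-\int_t^T\mu_s[\mathcal SW]\,ds. \tag{17}
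$$

**Step 3: the remainder is invisible to the readout.** Let $\mathfrak M_s$ be the set of all such $\mu_s$, with $0<t<s$, arbitrary $(x,v)$, and $V\in C_c^\infty(M\times(t,s))$. In (17), take $W(y,\tau)=\chi(\tau)\phi(y)$ with $\chi$ concentrating at $s$. The left-hand side is zero. Thus
$$
\mu[\mathcal S_s\phi]=0\qquad\text{for all }\mu\in\mathfrak M_s,\ \phi\in C_c^\infty(M),
$$
where $\mathcal S_s$ denotes $\mathcal S$ at time $s$.

For a coordinate chart $U$, define
$$
\mathcal I=\big\{z\in C^\infty(U\times(0,T);\mathbb R^N):\ \mu(y)z(y,s)=0\text{ for all }y,\ s\text{ and }\mu\in\mathfrak M_s\big\}.
$$
Lemma 7 below shows that every coefficient of $\mathcal S$ belongs to $\mathcal I$, in every chart. In particular, (17) with $V=0$ gives the operator identity
$$
R\,\mathcal D=d. \tag{18}
$$

For $V=0$, divide $\mu_s(y)$ by the transition density. The quotient is $c\,\mathbb E[\Phi_s\mid X_s=y]$. It differs from $c$ by at most $|c|(\exp(\|C_0\|_\infty(s-t))-1)$, uniformly in $y$. Letting $s\downarrow t$ gives
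$$
c\,z(y,t)=0\qquad\text{for all }z\in\mathcal I,\ y\in U. \tag{19}
$$
The chart need not contain $x$. Therefore $c\,\mathcal S_t=0$ on all of $M$.

**Step 4: extracting the vector fields.** Now let $\ell=1$. Write
$$
\mathcal KP+B=\mathcal P_0\mathcal K+\big(B-C_0\mathcal K-[P,\mathcal K]\big).
$$
The expression in parentheses has order at most two and contains at most one time derivative. So in (15) we have $\mathcal D=\mathcal K+E$, with $E$ spatial of order at most one. Equation (15) becomes
$$
[P,\mathcal D]+EP+\mathcal S=B-C_0\mathcal D. \tag{20}
$$

Multiply by the constant row $c$ and evaluate the coefficients at time $t$. The term $c\mathcal S$ disappears. Only $cEP$ can have order three, so $cE$ is, at time $t$, multiplication by a function $\kappa$.

Write $c\mathcal D=K^c+\tau\partial_t+\text{a function}$, with $K^c$ a spatial vector field. The second-order spatial terms of (20) give, at time $t$,
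$$
[\alpha\Delta,K^c]=(\tau\,\partial_t\alpha-\kappa\alpha)\Delta+\text{lower-order terms}. \tag{21}
$$
By (5), $K^c$ is conformal Killing on $M$. By (18), $K^c(x)=v$.

Keep $t$ fixed. Let $c_1,\dots,c_n$ be an orthonormal basis of the span of the rows $c=c(x,v)$. Since $K^c$ is linear in $c$, the fields and forms
$$
K_j=K^{c_j},\qquad \theta^j_x(v)=c(x,v)\cdot c_j
$$
are a conformal frame. They have bounded derivatives because $R$ and the coefficients of $\mathcal D$ do.

Finally, suppose that $F$ does not involve $\partial_tf$. Then $\mathcal K$ and $[P,\mathcal K]$ are spatial, so $E=0$ and $\tau=\kappa=0$. Equation (21) then says that $K^c$ is Killing for the diffusion metric at time $t$. $\square$

**Lemma 7 (Localization).** *Fix $s$ and a chart $U$. Let $A=\sum_\beta A_\beta(y)\partial^\beta$ be a column of spatial operators. If $\mu[A\phi]=0$ for all $\mu\in\mathfrak M_s$ and $\phi\in C_c^\infty(U)$, then $\mu(y)A_\beta(y)=0$ for all such $\mu$, all $\beta$ and all $y\in U$.*

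### C.1 Proof of Lemma 7

**Step 1: a short perturbation.** Let $\mu=\mu_s^V$. Choose $\psi\in C_c^\infty(U)$ and $\chi\in C_c^\infty(0,1)$ with integral one. For small $h$, set
$$
W_h(y,\tau)=\chi\big((s-\tau)/h\big)\psi(y).
$$
Then $V$ vanishes on $[s-h,s]$, and $\mu_s^{V+W_h}\in\mathfrak M_s$.

Solve $\mathcal P_0z=0$ backward from $z(\cdot,s)=A\phi$. By (16) and the hypothesis, $\mu_\tau^V[z]=0$ on $[s-h,s]$. The quantity $\mu_\tau^{V+W_h}[z]$ agrees with it at $\tau=s-h$, and vanishes at $\tau=s$ by the hypothesis. Hence
$$
\int_{s-h}^s\mu_\tau^{V+W_h}\big[(\mathcal P_{W_h}-\mathcal P_0)z\big]\,d\tau=0.
$$

The coefficients of $\mathcal P_{W_h}$ contain no time derivative of $W_h$. They and their spatial derivatives are therefore bounded uniformly in $h$. By (16), $\mu_\tau^{V+W_h}-\mu=O(h)$ on bounded subsets of $C_b^2$.

Divide by $h$ and let $h\to0$. Then replace $\psi$ by $\varepsilon\psi$ and differentiate at $\varepsilon=0$. This yields
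$$
\mu\Big[2\alpha\langle\nabla\psi,\nabla(A\phi)\rangle+\big(\partial_uC\cdot\sigma^\top d\psi\big)A\phi\Big]=0, \tag{22}
$$
with coefficients evaluated at time $s$ and $u=0$.

**Step 2: opposite oscillations.** Identity (22) is bilinear, so it extends to complex test functions. Let $\nu$ be the order of $A$. For $\eta\in C_c^\infty(U)$ and real $\xi\neq0$, take $\phi=\eta e^{i\lambda\xi\cdot y}$, and take $\psi=e^{-i\lambda\xi\cdot y}$ near the support of $\eta$.

The oscillations cancel, and (22) becomes a polynomial identity in $\lambda$. Its coefficient of $\lambda^{\nu+2}$ gives
$$
\int\alpha\,\Gamma(y,\xi)\,\eta(y)\sum_{|\beta|=\nu}\mu(y)A_\beta(y)\xi^\beta\,dy=0.
$$
Since $\eta$ and $\xi$ are arbitrary, $\mu A_\beta=0$ for $|\beta|=\nu$. This holds for every $\mu\in\mathfrak M_s$. Deleting the top-order terms of $A$ therefore preserves the hypothesis, and induction on $\nu$ completes the proof. $\square$

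## D Proof of Theorem 4: Generic Nonexistence

Work in an arbitrary chart $U$, with the notation of Steps 1–3 of Appendix C.

**Step 1: closure properties of $\mathcal I$.** The space $\mathcal I$ is closed under multiplication by scalar functions. Let $z\in\mathcal I$ and $\phi\in C_c^\infty(U)$. Differentiating $\mu_\tau[\phi z]=0$ at $\tau=s$ gives $\mu[\mathcal P_0(\phi z)]=0$ for every $\mu\in\mathfrak M_s$. Since $\mu z=0$, this reads
$$
\mu\big[2\alpha\langle\nabla z,\nabla\phi\rangle+\phi\,\mathcal P_0z\big]=0.
$$
By Lemma 7, $\partial_iz\in\mathcal I$ and $\mathcal P_0z\in\mathcal I$.

Let $\mathcal N$ consist of the columns $A+EP$, where $A$ has coefficients in $\mathcal I$ and $E$ is any column of differential operators. By the product rule, $\mathcal N$ is stable under left composition with $\mathcal P_0$ and with scalar functions. Equation (15) gives $\mathcal P_0\mathcal D-B\in\mathcal N$.

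**Step 2: a normal form.** Give $\partial^\beta\partial_t^j$ the degree $(|\beta|,j)$, ordered lexicographically. The leading symbol of $P$ is $\alpha\Gamma$. Call an operator *reduced* if $\partial_d$ occurs at most to the first power.

The coefficient of $\partial_d^2$ in $P$ is positive. Division therefore writes every operator uniquely as a reduced operator plus $EP$. This reduction is linear over scalar functions and does not raise the degree. On leading symbols, it takes the remainder modulo $\Gamma$ as a polynomial in $\xi_d$. An element of $\mathcal N$ has a reduced form with coefficients in $\mathcal I$.

Reduce $\mathcal D$ and delete the terms whose coefficients lie in $\mathcal I$. Call the result $\mathcal D'$, so that $\mathcal D-\mathcal D'\in\mathcal N$. By (19), $Rz=0$ for $z\in\mathcal I$. Together with (18) and uniqueness of the reduced form, this gives $R\mathcal D'=d$.

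Thus $\mathcal D'$ has degree $(\nu,j)$ with $\nu\ge1$. Let $q(y,s,\xi)$ be its leading spatial symbol. It is a reduced, $\mathbb R^N$-valued polynomial with a coefficient $q_\beta\notin\mathcal I$.

Put $\widehat P=\alpha^{-1}P$. Step 1 implies
$$
[\widehat P,\mathcal D']+\alpha^{-1}(C_0\mathcal D'-B)\in\mathcal N.
$$
Since $\Delta$ is independent of time and $\nu\ge1$, this operator has degree at most $(\nu+1,j)$, and its symbol in that degree is $\{\Gamma,q\}$. Hence
$$
\text{the remainder of }\{\Gamma,q\}\text{ modulo }\Gamma\text{ has coefficients in }\mathcal I. \tag{23}
$$

**Step 3: a scalar conformal Killing tensor.** Choose $s$, $\mu\in\mathfrak M_s$ and a nonempty open set on which $\mu\,q_\beta(\cdot,s)\ne0$. Put $I(y)=\{z(y,s):z\in\mathcal I\}\subset\mathbb R^N$. The dimension of $I(y)$ is lower semicontinuous, so it is constant near a point of this open set where it is maximal.

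On a small ball around that point, $I(y)$ has a basis $z_1(y,s),\dots,z_l(y,s)$ with $z_i\in\mathcal I$. By Step 1, the spatial derivatives of this basis remain in $I(y)$. So $I(y)$ is a constant subspace on the ball.

Fix $y_0$ in the ball. The constant row $\mu(y_0)$ annihilates this subspace. By (23), $\mu(y_0)\,q(\cdot,s,\cdot)$ is a conformal Killing tensor on the ball. It is reduced and nonzero at $y_0$, hence nontrivial. This proves the first assertion.

**Step 4: genericity.** Choose a countable dense set of points $x_i$, each with a chart. The map from a metric to its finite jet at $x_i$ is continuous and open. For each $i$ and $\nu$, the metrics whose jet avoids the set $\mathcal Z_\nu$ of Lemma 8 therefore form an open dense set. Their intersection is residual, and is dense by Baire's theorem.

A nontrivial local conformal Killing tensor is not divisible by $\Gamma$ on some open set, and that set contains some $x_i$. No metric in the intersection has such a tensor. The first assertion now gives the second. $\square$

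**Lemma 8 (Generic jets have no conformal Killing tensors).** *Let $d\ge3$ and $\nu\ge1$. There are an integer $\kappa$ and a closed nowhere dense set $\mathcal Z_\nu$ of $\kappa$-jets of metrics at $0\in\mathbb R^d$ with the following property. If $\gamma$ has a conformal Killing tensor $q$ of rank $\nu$ near $0$, and $\Gamma(0,\cdot)$ does not divide $q(0,\cdot)$, then the jet of $\gamma$ lies in $\mathcal Z_\nu$.*

### D.1 Proof of Lemma 8

**Step 1: the equations on jets.** Subtracting a multiple of $\Gamma$ preserves the conformal Killing property. We may therefore assume that $q$ takes values in the space $\mathcal Q_\nu$ of homogeneous polynomials of degree $\nu$ that have degree at most one in $\xi_d$. Then $q(0,\cdot)\ne0$. Put $\rho=\dim\mathcal Q_\nu$.

Let $\mathcal E(\Gamma,q)\in\mathcal Q_{\nu+1}$ be the remainder of $\{\Gamma,q\}$ modulo $\Gamma$. Let $\Sigma$ be the set of pairs of $\kappa$-jets $(\Gamma,q)$ such that $\Gamma(0,\cdot)$ is positive definite, $q(0,\cdot)\ne0$, and $\mathcal E$ has zero $(\kappa-1)$-jet. This set is semialgebraic. We bound from below the rank of its defining equations.

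**Step 2: the linearized symbol.** At a point of $\Sigma$, the linearization of $\mathcal E$ is a first-order operator. Its symbol at $x=0$ and frequency $\eta$ is
$$
\mathcal E_\eta(\delta\Gamma,\delta q)=2\langle\xi,\eta\rangle_\gamma\,\delta q-(\eta\cdot\partial_\xi q)\,\delta\Gamma\pmod\Gamma .
$$
Because $d\ge3$, the quadratic form $\Gamma$ is irreducible over $\mathbb C$. By the Nullstellensatz, there is $\xi_0\in\mathbb C^d$ with $\Gamma(\xi_0)=0$ and $q(\xi_0)\neq0$. Take $\eta=\xi_0$, extending the metric bilinearly.

The ring $\mathbb C[\xi]/(\Gamma)$ is a domain, so the variations $\delta q$ contribute an image of dimension $\rho$. Every element of this image vanishes at $\xi_0$. By Euler's identity, a variation $\delta\Gamma$ contributes a polynomial whose value at $\xi_0$ is $-\nu\,q(\xi_0)\,\delta\Gamma(\xi_0)$, and this can be nonzero.

Thus $\mathcal E_{\xi_0}$ has rank at least $\rho+1$. The polynomial matrix $\mathcal E_\eta$ consequently has $\rho+1$ rows that are independent over $\mathbb R[\eta]$.

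**Step 3: counting dimensions.** Order the Taylor coefficients by degree. The differential of the jet equations is block triangular. For $1\le j\le\kappa$, its diagonal block from degree $j$ to degree $j-1$ is the constant-coefficient operator with symbol $\mathcal E_\eta$.

The transpose of this block is multiplication by $\mathcal E_\eta^\top$ on homogeneous polynomials of degree $j-1$. By Step 2, its rank is at least $(\rho+1)\binom{j+d-2}{d-1}$. Summing over $j$ and taking $\kappa>\rho d$, the total rank is at least
$$
(\rho+1)\binom{\kappa-1+d}{d}>\rho\binom{\kappa+d}{d}.
$$
The right-hand side is the dimension of the space of $\kappa$-jets of $q$.

By the implicit function theorem, $\Sigma$ is locally contained in a submanifold of dimension smaller than that of the space of metric jets. Its projection to that space is semialgebraic and has positive codimension. The closure of the projection is the required set $\mathcal Z_\nu$. $\square$
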